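# Credit Assignment on Graphs: The Exact Price of Outcome-Based Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov decision process with bounded coverability, one reward per episode is almost as informative as one reward per step. We show that this depends on the steps forming a chain, and we determine what happens when they do not. We study networks of decision-making modules on an arbitrary directed acyclic graph. Each module has coverability at most $C$, and rewards are pooled along edges and revealed at checkpoints. For every graph and every such feedback scheme, the minimax sample complexity is $C^{\kappa}/\varepsilon^2$, up to logarithmic factors and a polynomial in the number of modules. The exponent $\kappa$ is an explicit graph parameter. It equals $1$ for process rewards. For a single outcome on a graph with one sink, $\kappa+1$ is the size of the largest biconnected block. Thus one extra edge can make outcome feedback exponentially harder than process feedback, even with additive rewards and known dynamics. The formula also gives the exact number of checkpoints needed for any target exponent. Finally, we show that the exponential gap persists in factored MDPs that are locally coverable under all policies, and that it disappears in noisy networks of bounded in-degree.

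## 1 Introduction

Many learning systems take a long series of decisions and receive one score at the end. Chen, Jia, Rakhlin and Xie (2025) proved that this costs little in a Markov decision process (MDP). Under coverability, realizability and completeness, about $C_{\rm cov}H^3/\varepsilon^2$ episodes suffice, within a factor $H$ of the corresponding bound for per-step rewards. Together with the offline result of Jia, Rakhlin and Xie (2025), this suggests that coverage removes the statistical difficulty of credit assignment.

The systems trained from outcomes are often not chains. A planner sends subtasks to several workers, an aggregator merges their answers, and a reviewer compares the result with the original request. Such a system can be written as one large MDP, but its coverability can then be exponential in the number of modules. The natural assumption is that each module is coverable separately. This is enough for learning from process rewards, which leads to our question:

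> *On which architectures can an outcome replace per-module rewards, and where must we verify when it cannot?*

Earlier results do not decide this. With small local state spaces, the outcome is linear in a short feature vector and regression applies (Efroni et al., 2021). The exponential lower bound of Chen et al. (2025) has exponentially large coverability, and that of Ren and Xie (2026) uses a non-additive outcome. We keep both local coverability and additivity, and obtain the following results.

1. **An upper bound for every graph.** An optimistic algorithm learns any $n$-node network from $\widetilde O(n^3C^{\kappa}\log|\mathcal M|/\varepsilon^2)$ episodes, where $\mathcal M$ is the model class (Theorem 1). The bound does not depend on the size of the message spaces.

2. **A matching lower bound for every graph.** For each graph and feedback scheme, $\Omega(C^{\kappa}/\varepsilon^2)$ episodes are necessary, even with known dynamics (Theorem 3). The proof makes the environment run a private multiparty computation, whose privacy guarantee yields local coverability. The two bounds determine how many checkpoints a network needs (Corollary 4).

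3. **A separation under all-policy coverability.** There is a fully observed MDP with three state factors, and local coverability at most $4$ over all policies, that takes $O(H)$ episodes with process rewards and $\Omega(2^H)$ with outcome rewards (Theorem 5).

4. **Noisy networks are easy.** If the in-degree is bounded and each module's output has a bounded density ratio, a single outcome gives $\sqrt T$ regret with polynomial constants, whatever the size of the blocks (Theorem 2).

The obstruction is therefore *reconvergence*: information that splits and later merges. Depth is harmless, while treewidth two already permits the worst possible exponent.

## 2 Preliminaries

**Decision networks.** Let $G=(V,E)$ be a directed acyclic graph with $n$ nodes and no parallel edges. All sets below are finite but may be arbitrarily large. In an episode the nodes act in a topological order.

Node $v$ reads its input $x_v$, the tuple of messages on its incoming edges, and takes an action $a_v\in\mathcal A_v$. It then produces an output $y_v\sim\mathbb T_v(\cdot\mid x_v,a_v)$. The output consists of one message for each outgoing edge and a record that is sent nowhere.

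A trajectory $\tau$ is any assignment of actions and outputs to the nodes, and the learner observes all of it. For $U\subseteq V$, write $\tau_U=(x_v,a_v,y_v)_{v\in U}$. Node $v$ has mean reward $R_v(x_v,a_v,y_v)\ge0$. We set $R_U(\tau)=\sum_{v\in U}R_v$ and assume $R_V(\tau)\le1$ for every trajectory. A *model* is $M=(\mathbb T_v,R_v)_{v\in V}$. An MDP is the case where $G$ is a directed path.

**Policies.** A policy is a tuple $\pi=(\pi_v(a\mid x_v))_{v\in V}$, randomized independently across nodes. Its value in $M$ is $J_M(\pi)=\mathbb E^{M,\pi}R^M_V(\tau)$. We omit $M$ when it is the true model $M^\star$. The learner competes with $J^\star=\max_{\pi\in\Pi}J(\pi)$ for a given finite class $\Pi$.

**Feedback.** A *feedback scheme* is a set $F\subseteq E$ containing at most one edge out of each node. A node with such an edge forwards its accumulated reward along it. Every other node is a *checkpoint*.

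The *segment* $Z_w$ of a checkpoint $w$ consists of $w$ and the nodes that reach $w$ along $F$. The segments partition $V$. After each episode, the learner receives for each checkpoint a number $r_w\in[0,1]$ whose mean, given $\tau$ and the past, is $R^\star_{Z_w}(\tau)$.

*Process rewards* are the case $F=\emptyset$. *Outcome rewards* are the case where $G$ has one sink and that sink is the only checkpoint.

**Complexity measures.** The first measure concerns the dynamics.

**Definition 1 (Local coverability).**
$$C_{\rm cov}=\max_{v\in V}\ |\mathcal A_v|\sum_x\max_{\pi\in\Pi}\mathbb P^\pi(x_v=x).$$

If $\Pi$ is closed under replacing one node's policy by a constant action, this is the state-action coverability of Xie et al. (2022), applied to each node.

The second measure concerns the graph. A *block* is a maximal connected subgraph that has at least one edge and no cut vertex, ignoring directions. Each edge lies in exactly one block. Let $G_w$ be the subgraph induced by $w$ and its ancestors.

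**Definition 2 (Credit exponent).** The *weight* of an edge $e=(u,w)$ is $\kappa(e)=|B|-1$, where $|B|$ is the number of nodes in the block of $G_w$ containing $e$. We set $\kappa(G,F)=\max_{e\in F}\kappa(e)$ and $\kappa(G,\emptyset)=1$.

For outcome rewards with $n\ge2$, $\kappa+1$ is the size of the largest block of $G$ (Lemma 8).

| Architecture with a single outcome | $\kappa$ |
|---|---|
| Path, or any tree directed toward its root | $1$ |
| Any number of fork–join stages in series, each with $m\ge2$ workers | $m+1$ |
| Path with an extra edge from its first node to its last | $n-1$ |

**Function approximation.** Decentralized policies satisfy no Bellman optimality equation in general, so we work with a model class.

**Assumption 1 (Realizability).** The learner knows a finite class $\mathcal M$ containing $M^\star$.

## 3 Sample-Efficient Online RL on Networks

### 3.1 Main Result

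Chen et al. (2025) follow the current policy up to some step and a reference policy afterwards. This works because one state separates the past from the future. In a network, we switch policies at the boundaries of blocks.

**Cells.** Fix a node $w$, and root the block tree of $G_w$ at $w$. Each block $B$ has an *exit* $t(B)$. The exit is $w$ if $w\in B$, and otherwise it is the cut vertex of $B$ that separates the rest of $B$ from $w$. Let $B^\circ=B\setminus\{t(B)\}$, and let $U_B$ be the connected component of $G_w-t(B)$ containing $B^\circ$.

The *cells* of a checkpoint $w$ are:

- the set $Q=\{w\}$, for which $U_Q$ is all of $G_w$;
- each set $Q=B^\circ$ such that $U_B$ meets $Z_w$, for which $U_Q=U_B$.

Cells of different checkpoints are counted separately. There are at most $n$ cells in total (Lemma 8). Fix any policy $\pi_{\rm ref}$, and let $\pi\circ_Q\pi_{\rm ref}$ use $\pi$ on $U_Q$ and $\pi_{\rm ref}$ elsewhere.

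**Algorithm.** Given a dataset $\mathcal D$, define one loss for each node and one for each checkpoint:
$$\mathcal L^{\sf T}_v(M)=-\tfrac12\sum_{\mathcal D}\log\mathbb T^M_v(y_v\mid x_v,a_v),\qquad \mathcal L^{\sf R}_w(M)=\sum_{\mathcal D}\big(R^M_{Z_w}(\tau)-r_w\big)^2 .$$

> **Algorithm 1 (Optimism with block roll-outs).** Set $\beta=\log(2n|\mathcal M|/\delta)$ and $\mathcal D=\emptyset$. For $t=1,\dots,T$:
>
> 1. Let $\mathcal M^t$ contain the models for which each loss is within $\beta$ of its minimum over $\mathcal M$. If there are none, let $\mathcal M^t=\mathcal M$.
> 2. Choose $(M^t,\pi^t)$ maximizing $J_M(\pi)$ over $\mathcal M^t\times\Pi$.
> 3. For each cell $Q$, run $\pi^t\circ_Q\pi_{\rm ref}$ once and add the episode to $\mathcal D$.
>
> Output the mixture $\widehat\pi=\mathrm{Unif}(\pi^1,\dots,\pi^T)$.

**Theoretical analysis.**

**Theorem 1.** *Fix any $G$ and $F$, and let $\kappa=\kappa(G,F)$. Suppose Assumption 1 holds and $C_{\rm cov}\le C$. With probability at least $1-\delta$,*
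$$J^\star-J(\widehat\pi)\le 9n\sqrt{\frac{C^\kappa\beta\log(1+C^\kappa T)}{T}} .$$
*Hence Algorithm 1 is $\varepsilon$-optimal after $\widetilde O\big(n^3C^\kappa\log(|\mathcal M|/\delta)/\varepsilon^2\big)$ episodes.*

The proof is in Appendix C.1. For a path, the bound has the same form as that of Chen et al. (2025), although theirs is model-free. For process rewards, it is linear in $C$ on every graph.

### 3.2 A Simpler Algorithm for Noisy Networks

Large blocks become harmless when no module has much control over its own output. The following is a per-node version of the pushforward condition of Xie and Jiang (2021).

**Assumption 2.** Each node has a distribution $\mu_v$ with $\mathbb T^\star_v(y\mid x,a)\le C_{\rm push}\,\mu_v(y)$ for all $x,a,y$.

In this subsection $G$ may have several sinks, and the only feedback is one number $r\in[0,1]$ with conditional mean $R^\star_V(\tau)$. **Algorithm 2** is Algorithm 1 with a single reward loss for $R_V$, and with step 3 replaced by one episode of $\pi^t$.

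**Theorem 2.** *Suppose Assumptions 1 and 2 hold, $|\mathcal A_v|\le A$ for all $v$, and all in-degrees are at most a constant $q$. With probability at least $1-\delta$, Algorithm 2 satisfies*
$$\sum_{t=1}^T\big(J^\star-J(\pi^t)\big)\le\widetilde O\Big(n\sqrt{A\,C_{\rm push}^{\,q+1}\,\beta\,T}\Big).$$

The proof is in Appendix C.2.

## 4 Lower Bounds

Theorem 1 treats a block as a single module with coverability $C^\kappa$. This may look wasteful for a block as sparse as a cycle. Our main result is that the exponent cannot be improved on any graph.

**Theorem 3.** *Fix any $G$ and $F$, and let $\kappa=\kappa(G,F)$. Let $C\ge2$ be an integer with $C^\kappa\ge16$, and let $\varepsilon\in(0,1/16]$. There are a class $\mathcal M$ of $C^\kappa$ models with common known dynamics, and a product policy class $\Pi$, such that:*

*(a) Every model has $C_{\rm cov}=C$, and $\Pi$ contains a policy that is optimal for it among all policies.*

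*(b) Any algorithm that, in every model, returns an $\varepsilon$-optimal policy with probability at least $3/4$ after $N$ episodes must have*
$$N\ge\frac{C^\kappa}{128\,\varepsilon^2}.$$
*This holds even if the algorithm may execute and return policies that read the entire history.*

Here $\log|\mathcal M|\le n\log C$, so Theorems 1 and 3 match up to logarithms and a polynomial in $n$.

**Idea of the proof.** Take the heaviest edge $(u,w)\in F$. The $\kappa$ nodes of its block other than $w$ choose an action profile $a\in[C]^\kappa$. Node $u$ draws a fair bit $\xi_\theta$ for every profile $\theta$. The dynamics deliver these bits to $w$, except that the bit indexed by $a$ is set to $1$.

The delivered vector barely depends on $a$. Using the biconnectivity of the block, we arrange that no node's input reveals anything more about $a$. This gives local coverability.

In model $\theta$, node $w$ is paid for the delivered bit $\theta$, and node $u$ is charged for the original bit. Either reward alone carries information about $\theta$ in every episode. Their sum is constant unless $a=\theta$. The full proof is in Appendix D.1.

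**Corollary 4 (Where to verify).** *Fix $G$, $\varepsilon\le1/16$ and an integer $k\ge1$. Consider instances with $C_{\rm cov}\le C$ and $|\mathcal M|\le C^n$. Among feedback schemes whose minimax sample complexity is $\widetilde O(C^k)$ as $C\to\infty$, the least number of checkpoints equals the number of nodes with no outgoing edge of weight at most $k$.*

*Proof.* By Theorems 1 and 3, a scheme qualifies exactly when all its edges have weight at most $k$. A node without such an outgoing edge must be a checkpoint. Every other node can forward along one. ∎

On a path with an edge from its first node to its last, one extra checkpoint lowers the exponent from $n-1$ to $1$. In a fork–join stage, the exponent stays at $m+1$ until every worker is verified.

Theorem 3 measures coverability over a policy class, as Chen et al. (2025) do. The exponential gap survives when it is measured over all policies, in an ordinary factored MDP. The *scope* of a factor's transition, or of a reward, is the set of state factors it reads at that step.

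**Theorem 5.** *For each $H\ge1$ there are $2^H$ fully observed MDPs with horizon $H+2$, two actions, three state factors and common known dynamics, with the following properties. Each scope, together with the action, has coverability at most $4$ over all history-dependent policies. Moreover:*

*(a) With process rewards, $H+\lceil\log_2(1/\delta)\rceil$ episodes identify an optimal policy with probability at least $1-\delta$.*

*(b) With outcome rewards, finding a $1/8$-optimal policy with probability at least $3/4$ requires $\frac34 2^H-2$ episodes.*

The proof is in Appendix D.2.

## 5 Conclusion

Under local coverability, pooling rewards multiplies the minimax sample complexity by $C^{\kappa-1}$, up to polynomial factors in $n$ and logarithms. The known near-equivalence of outcome and process rewards is the case $\kappa=1$. We leave open the exact exponent under all-policy coverability, the exponent when one score is pooled across several sinks, and the optimal dependence on $n$ and $\log|\mathcal M|$.

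## A More Related Works

Decision networks are a form of *limited-memory influence diagram* (Lauritzen and Nilsson, 2001), and are close to factored MDPs (Kearns and Koller, 1999). The nearest comparison of local and global rewards that we know is by Bagnell and Ng (2005), who prove a gap roughly linear in the number of agents. Le and Ta (2026) use dependence graphs to assign credit from local rewards. *Segment feedback* on a path is studied by Du et al. (2025) and Liu et al. (2026).

Our *upper bounds* build on Chen et al. (2025). Lemma 9 carries their roll-out decomposition, which was inspired by Jia et al. (2025), from a path to a block tree. Theorem 2 reduces by rejection sampling to the elliptical potential argument they use for deterministic MDPs.

Our *lower bound* borrows from information-theoretic cryptography. The first step of Lemma 11 is the randomization technique of Kilian (1988) and Feige et al. (1994), and the second is additive secret sharing. The importance of biconnectivity for private computation is known (Bläser et al., 2006), and Halevi et al. (2016) study prescribed interaction patterns. We prove the version we need, which uses one pass through a directed graph and no shared setup. To our knowledge, its use for constructing locally coverable environments is new.

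## B Technical Tools

Both lemmas in this section are standard. Write
$$e^M_v=\mathrm{TV}\big(\mathbb T^M_v(\cdot\mid x_v,a_v),\mathbb T^\star_v(\cdot\mid x_v,a_v)\big),\qquad D^M_w=R^M_{Z_w}(\tau)-R^\star_{Z_w}(\tau).$$

**Lemma 6.** *With probability at least $1-\delta$, the following holds for all $t$. We have $M^\star\in\mathcal M^t$. For all $M\in\mathcal M^t$, nodes $v$ and checkpoints $w$,*
$$\sum_i\mathbb E_i(e^M_v)^2\le6\beta,\qquad\sum_i\mathbb E_i(D^M_w)^2\le6\beta .$$
*Here $i$ ranges over the episodes before round $t$, and $\mathbb E_i$ is the expectation under the policy used in episode $i$.*

*Proof.* Fix $M$ and one loss $\mathcal L$. Let $L_i$ be the contribution of episode $i$ to $\mathcal L(M)-\mathcal L(M^\star)$. For a transition loss,
$$\mathbb E_ie^{-L_i}=\mathbb E_i\sum_y\sqrt{\mathbb T^M_v(y\mid x_v,a_v)\,\mathbb T^\star_v(y\mid x_v,a_v)}\le1-\tfrac12\mathbb E_i(e^M_v)^2 .$$
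For a reward loss, put $D=D^M_w\in[-1,1]$, so that $L_i=D^2+2D(R^\star_{Z_w}-r_w)$. Hoeffding's lemma gives
$$\mathbb E_i[e^{-L_i}\mid\tau]\le e^{-D^2/2}\le1-D^2/3 .$$

Let $\mathrm{err}$ denote $e^M_v$ or $D$, as appropriate. In both cases $\exp\sum_i(\frac13\mathbb E_i\mathrm{err}^2-L_i)$ is a nonnegative supermartingale. Apply Ville's inequality and a union bound over at most $2n|\mathcal M|$ choices. With probability at least $1-\delta$, at all times,
$$0\le\tfrac13\sum_i\mathbb E_i\mathrm{err}^2\le\mathcal L(M)-\mathcal L(M^\star)+\beta .$$
This shows that $M^\star$ passes the test in step 1. For $M\in\mathcal M^t$, the right side is at most $2\beta$. ∎

The same proof applies to Algorithm 2, with $V$ in place of $Z_w$.

**Lemma 7 (after Xie et al., 2022).** *Let $p_1,\dots,p_T$ be distributions with $\sum_x\max_tp_t(x)\le K$. Suppose $|\psi_t|\le1$ on the union of their supports, and $\sum_{k<t}\mathbb E_{p_k}\psi_t^2\le6\beta$ for all $t$, where $\beta\ge\log2$. Then*
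$$\sum_t\mathbb E_{p_t}|\psi_t|\le3\sqrt{K\beta T\log(1+KT)} .$$

*Proof.* Let $\bar p=\max_tp_t$ and $q_t=\bar p/K+\sum_{k\le t}p_k$, and work on the support of $\bar p$. Then $\sum_xq_t\psi_t^2\le2+6\beta\le9\beta$. Also,
$$\sum_t\sum_x\frac{p_t^2}{q_t}\le\sum_x\bar p\sum_t\frac{q_t-q_{t-1}}{q_t}\le\sum_x\bar p\log\frac{q_T}{q_0}\le K\log(1+KT).$$
Apply Cauchy–Schwarz over the pairs $(t,x)$. ∎

## C Missing Proofs in Section 3

### C.1 Proof of Theorem 1

We use these standard properties of the block tree of $G_w$:

- The sets $B^\circ$ partition $G_w-w$. So do the sets $U_B$ with $t(B)=w$.
- $U_B$ is the disjoint union of $B^\circ$ and the sets $U_{B'}$ with $t(B')\in B^\circ$.
- The only edges between $U_B$ and the rest of $G_w$ are the edges of $B$ at $t(B)$.
- A simple path between two nodes of a block stays in that block.

Call a set of nodes *closed* if it contains all parents of its members. A cell $B^\circ$ is a *child* of the cell, of the same checkpoint, that contains $t(B)$.

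**Lemma 8.**

*(a) Let $w$ be any node and $B$ a block of $G_w$. Every node of $B^\circ$ has a directed path to $t(B)$ within $B$. The set $U_B$ is closed, and $B$ is also a block of $G_{t(B)}$.*

*(b) The cells of a checkpoint $w$ form a tree with root $\{w\}$. Every cell has at most $\kappa$ nodes, and there are at most $n$ cells in total.*

*(c) For outcome rewards with $n\ge2$, $\kappa+1$ is the size of the largest block of $G$.*

*Proof.* (a) Every node of $U_B$ has a directed path to $w$, and this path must pass through $t(B)$. If it starts in $B^\circ$, it stays in $B$ until then. By acyclicity, no edge goes from $t(B)$ into $U_B$. Since $G_w$ is closed, so is $U_B$. Finally, $B\subseteq G_{t(B)}\subseteq G_w$, so $B$ remains maximal in $G_{t(B)}$.

(b) Let $B^\circ$ be a cell, and follow $F$ from a node of $U_B\cap Z_w$ to $w$. This path leaves $U_B$ by an edge $e\in F$ of $B$ that points into $t(B)$. By (a), $|B^\circ|=\kappa(e)\le\kappa$.

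Both ends of $e$ lie in $Z_w$. Hence $t(B)$ belongs to a cell, so the cells form a subtree of the rooted block structure. Each cell also meets $Z_w$. The cells of $w$ are disjoint, so there are at most $|Z_w|$ of them.

(c) Here $G=G_w$ and $Z_w=V$, so every block gives a cell, and (b) yields $|B|\le\kappa+1$. Conversely, a block of a subgraph lies within a block of $G$. ∎

The next lemma splits the error of a segment into terms that each depend on one cell. Let $d_Q$ be the number of children of $Q$.

**Lemma 9.** *Fix a model $M$ and a checkpoint $w$. There are functions $\psi_Q(\tau_Q)$, one for each cell of $w$, with $D^M_w=\sum_Q\psi_Q$ and $|\psi_Q|\le1+d_Q$. For every policy $\pi$,*
$$\mathbb E^\pi\psi_Q^2\le(1+d_Q)\sum_{Q'}\mathbb E^{\pi\circ_{Q'}\pi_{\rm ref}}(D^M_w)^2,$$
*where $Q'$ ranges over $Q$ and its children.*

*Proof.* Let $D_v=R^M_v-R^\star_v$. For a cell $Q=B^\circ$, let $m_Q$ be the tuple of messages from $Q$ to $t(B)$. The nodes of $G_w\setminus U_Q$ depend on $U_Q$ only through $m_Q$.

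Let $\Phi_Q(m)$ be the expectation of $\sum_{v\in Z_w\setminus U_Q}D_v$ when those nodes run $\pi_{\rm ref}$ under the true dynamics, with $m_Q$ fixed to $m$. Set $\Phi_{\{w\}}=0$, and define
$$S_Q=\sum_{v\in Z_w\cap U_Q}D_v+\Phi_Q(m_Q).$$
This is an average of values of $D^M_w$, so $|S_Q|\le1$.

Since $U_Q$ is closed, its nodes can be executed first. Thus $\tau_{U_Q}$ has the same law under $\pi$ and under $\pi\circ_Q\pi_{\rm ref}$. Under the latter policy, $S_Q=\mathbb E[D^M_w\mid\tau_{U_Q}]$. Jensen's inequality gives
$$\mathbb E^\pi S_Q^2\le\mathbb E^{\pi\circ_Q\pi_{\rm ref}}(D^M_w)^2.\tag{1}$$

Put $\psi_Q=S_Q-\sum_{Q'\text{ child of }Q}S_{Q'}$. These terms telescope to $S_{\{w\}}=D^M_w$, and $|\psi_Q|\le1+d_Q$. The set $Z_w\cap U_Q$ is the disjoint union of $Z_w\cap Q$ and the sets $Z_w\cap U_{Q'}$ over the children. Therefore
$$\psi_Q=\sum_{v\in Z_w\cap Q}D_v+\Phi_Q(m_Q)-\sum_{Q'\text{ child of }Q}\Phi_{Q'}(m_{Q'}).$$
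This is a function of $\tau_Q$, because $m_Q$ is sent by $Q$ and each $m_{Q'}$ is received by $Q$. The last claim follows from (1) and Cauchy–Schwarz. ∎

**Lemma 10.** *Every cell satisfies $\sum_{\omega}\max_{\pi\in\Pi}\mathbb P^\pi(\tau_Q=\omega)\le C^{|Q|}$.*

*Proof.* For $v\in Q$, let $x_v^{\rm ext}$ be the part of $x_v$ that comes from outside $Q$. It is sent by $W_v=\bigcup_{B':\,t(B')=v}U_{B'}$. The sets $W_v$ are closed, pairwise disjoint, and disjoint from $Q$. Hence the variables $x^{\rm ext}_v$ are independent under any policy, and
$$\mathbb P^\pi(\tau_Q)=\prod_{v\in Q}\mathbb P^\pi(x_v^{\rm ext})\,\pi_v(a_v\mid x_v)\,\mathbb T^\star_v(y_v\mid x_v,a_v).$$

Bound the first factor by $\bar p_v(x_v^{\rm ext})=\max_{\pi\in\Pi}\mathbb P^\pi(x_v^{\rm ext})$ and the second by $1$. Sum over the outputs in reverse topological order, and then over actions and external inputs. The result is $\prod_{v\in Q}|\mathcal A_v|\sum_x\bar p_v(x)$. Since $x^{\rm ext}_v$ is a function of $x_v$, each factor is at most $C$. ∎

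**Finalizing the proof.** Work on the event of Lemma 6. Couple $M^t$ and $M^\star$ node by node under $\pi^t$. Their trajectory laws then differ in total variation by at most $\sum_v\mathbb E^{\pi^t}e^{M^t}_v$. By optimism,
$$J^\star-J(\pi^t)\le J_{M^t}(\pi^t)-J(\pi^t)\le\sum_v\mathbb E^{\pi^t}e^{M^t}_v+\mathbb E^{\pi^t}\big[R^{M^t}_V-R^\star_V\big].\tag{2}$$

Let $K=C^\kappa$ and $\Lambda=3\sqrt{K\beta T\log(1+KT)}$.

For the first term, take $v\in Z_w$. The round-$k$ episode for the cell $\{w\}$ gives $(x_v,a_v)$ the same law as $\pi^k$ does. Lemmas 6 and 7 therefore give $\sum_t\mathbb E^{\pi^t}e_v^{M^t}\le\Lambda$.

For the second term, apply Lemma 9 to $M^t$ at every checkpoint, obtaining $R^{M^t}_V-R^\star_V=\sum_Q\psi^t_Q$. By Lemmas 6 and 9,
$$\sum_{k<t}\mathbb E^{\pi^k}(\psi_Q^t)^2\le6\beta(1+d_Q).$$
By Lemmas 8 and 10, we may apply Lemma 7 to $\psi^t_Q/(1+d_Q)$. This gives $\sum_t\mathbb E^{\pi^t}|\psi^t_Q|\le(1+d_Q)\Lambda$.

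Since $\sum_Q(1+d_Q)\le2n$, summing (2) over $t$ gives at most $3n\Lambda$. Dividing by $T$ proves the bound. Each round uses at most $n$ episodes. ∎

### C.2 Proof of Theorem 2

Conditioning on the parents of a node one at a time, in topological order, shows that $C_{\rm cov}\le AC_{\rm push}^q$. Lemmas 6 and 7 then bound the first term of (2) as before. It remains to treat $D^t=R^{M^t}_V-R^\star_V$, which satisfies $\sum_{k<t}\mathbb E^{\pi^k}(D^t)^2\le6\beta$.

**A common seed.** Fix the sequences $(\pi^t)$ and $(D^t)$. Draw a fresh seed that gives each node $v$ a uniform variable for sampling its action, and i.i.d. pairs $(Y^j_v,U^j_v)\sim\mu_v\times\mathrm{Unif}[0,1]$ for $j\ge1$. To simulate a policy, let $v$ output the first $Y_v^j$ with
$$U^j_v\le\frac{\mathbb T^\star_v(Y^j_v\mid x_v,a_v)}{C_{\rm push}\,\mu_v(Y^j_v)}.$$
This produces the correct trajectory law, and each trial succeeds with probability $1/C_{\rm push}$.

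Let $\tau^k$ be the trajectory simulated for $\pi^k$, and let $L=\lceil C_{\rm push}\log(2nT)\rceil$. Except with probability $1/T$, all accepted indices in $\tau^k$ are at most $L$.

**A linear representation.** Given the seed, $(x_v,a_v,y_v)$ is determined by $a_v$ and the accepted indices of $v$ and its parents. Put $d=nAL^{q+1}$. When all indices are at most $L$, we can write $D^t(\tau^k)=\langle\phi_k,\vartheta_t\rangle$, where $\phi_k\in\{0,1\}^d$ has $n$ ones and $\vartheta_t\in[-1,1]^d$. Otherwise set $\phi_k=0$.

Let $\Sigma_t=I/d+\sum_{k\le t}\phi_k\phi_k^\top$. For every seed,
$$\sum_t\phi_t^\top\Sigma_t^{-1}\phi_t=\sum_t\Big(1-\frac{\det\Sigma_{t-1}}{\det\Sigma_t}\Big)\le\log\frac{\det\Sigma_T}{\det\Sigma_0}\le d\log(1+nT).$$
Averaging over the seed gives $\mathbb E\,\vartheta_t^\top\Sigma_t\vartheta_t\le2+6\beta\le9\beta$. By Cauchy–Schwarz,
$$\sum_t\mathbb E^{\pi^t}|D^t|\le1+3\sqrt{d\beta T\log(1+nT)}.$$
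Substituting into (2) completes the proof. ∎

## D Proofs of Lower Bounds

### D.1 Proof of Theorem 3

Let $B$ be a block of $G_w$ that contains $w$, and let $Q=B\setminus\{w\}$. We use two properties. Every node of $Q$ has a directed path to $w$ within $B$, by Lemma 8(a). Deleting any one node leaves $B$ connected as an undirected graph.

**Lemma 11 (Private computation in a block).** *Suppose each $v\in Q$ holds a value $z_v$ in a finite set $\mathcal Z_v$, and let $f$ be any function of $z=(z_v)_{v\in Q}$. There are finite message sets on the edges of $B$, and randomized rules mapping $(x_v,z_v)$ to outgoing messages, such that:*

*(i) A fixed decoder recovers $f(z)$ from $x_w$, for every realization of the randomness.*

*(ii) For each $v\in Q$, the law of $x_v$ is the same for every fixed $z$.*

*(iii) The law of $x_w$ depends on a fixed $z$ only through $f(z)$.*

*Proof.* If $|Q|=1$, the single node sends $f(z)$. Assume $|Q|\ge2$.

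**Step 1: an encoding that reveals only $f(z)$.** Identify each $\mathcal Z_v$ with a cyclic group, and let $\Omega=\prod_v\mathcal Z_v$. Since $B-w$ is connected, there is an undirected walk $v_0,\dots,v_m$ in $Q$ that visits every node.

If $i$ is the first visit to $v_i$, let $g_i$ be the permutation of $\Omega$ that adds $z_{v_i}$ to coordinate $v_i$. Otherwise let $g_i$ be the identity. Thus $g_m\cdots g_0(0)=z$.

For $i=1,\dots,m$, the tail of the edge joining $v_{i-1}$ and $v_i$ draws an independent uniform permutation $\sigma_i$ of $\Omega$ and sends it along that edge. Both endpoints know $\sigma_i$ when they produce their outputs. Node $v_i$ can therefore compute $\eta_i$, where
$$\eta_0=\sigma_1g_0(0),\qquad\eta_i=\sigma_{i+1}g_i\sigma_i^{-1}\ \ (0<i<m),\qquad\eta_m=f\circ g_m\sigma_m^{-1}.$$
The tuple $\eta=(\eta_0,\dots,\eta_m)$ determines $f(z)=\eta_m\circ\cdots\circ\eta_1(\eta_0)$.

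We claim that the law of $\eta$ depends only on $f(z)$. Write $\sigma_i=\sigma_i'\,g_m\cdots g_i$. For fixed $z$, the $\sigma'_i$ are again independent and uniform, and
$$\eta_0=\sigma'_1(z),\qquad\eta_i=\sigma'_{i+1}(\sigma'_i)^{-1},\qquad\eta_m=f\circ(\sigma'_m)^{-1}.$$
Suppose $f(z)=f(z')$, and let $\rho$ swap $z$ and $z'$, so that $f\circ\rho=f$. Replace every $\sigma_i'$ by $\sigma_i'\rho$. This preserves their joint law, turns $z$ into $z'$ in the first formula, and leaves the other formulas unchanged. The claim follows.

**Step 2: delivery by a random flow.** Embed the possible values of each $\eta_i$ in a finite abelian group $\Gamma_i$, and let $\Gamma=\prod_i\Gamma_i$. Let $b_v\in\Gamma$ have entry $\eta_i$ wherever $v_i=v$, and $0$ elsewhere. Then $\sum_{v\in Q}b_v=\eta$.

Each $v\in Q$ sends values $\varphi_e\in\Gamma$ on its outgoing edges in $B$, of which it has at least one. It chooses them uniformly subject to
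$$\sum_{e\text{ out of }v}\varphi_e-\sum_{e\text{ into }v}\varphi_e=b_v.\tag{3}$$
Summing (3) over $Q$ shows that the values entering $w$ add up to $\eta$. This proves (i).

Now fix $z$ and condition on $\sigma=(\sigma_i)_i$, which fixes $b$. Every solution of the system (3) has the same probability, namely $\prod_{v\in Q}|\Gamma|^{1-\mathrm{outdeg}_B(v)}$. Hence, for any particular solution $\chi$, the flow $\varphi$ is distributed as $\chi+\varphi^0$, where $\varphi^0$ is uniform over the solutions for $b=0$.

We build particular solutions by routing each $b_u$ to $w$ along an undirected path. We add $b_u$ on edges traversed forward and subtract it on edges traversed backward.

For (ii), fix $v\in Q$. Route each $b_u$ with $u\ne v$ inside the connected graph $B-v$, and route $b_v$ along a directed path. The resulting $\chi$ vanishes on all edges into $v$. So the flow entering $v$ has a law that depends on neither $z$ nor $\sigma$. The rest of $x_v$ consists of some of the $\sigma_i$, whose law does not depend on $z$.

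For (iii), fix an edge $(u,w)$ of $B$. Route every $b_v$ to $u$ inside the connected graph $B-w$, and then across $(u,w)$. Among the edges into $w$, this $\chi$ equals $\eta$ on $(u,w)$ and $0$ elsewhere. No $\sigma_i$ is sent to $w$. Thus the conditional law of $x_w$ is a function of $\eta$, and Step 1 gives (iii). ∎

**Construction.** Suppose first that $F\neq\emptyset$. Choose $(u,w)\in F$ of weight $\kappa$, and let $B$ be its block in $G_w$, so that $|Q|=\kappa$. Give each node of $Q$ the action set $[C]$, and every other node a single action. Edges outside $B$ carry a constant message.

Let $\Theta=[C]^Q$ and $K=|\Theta|=C^\kappa$, and write $a\in\Theta$ for the action profile. Node $u$ draws a uniform vector $\xi\in\{0,1\}^\Theta$ and stores it in its record. The block runs the protocol of Lemma 11 with $z_u=(a_u,\xi)$, with $z_v=a_v$ for $v\ne u$, and with
$$f(z)_\theta=\max\{\xi_\theta,\mathbf 1\{a=\theta\}\},\qquad\theta\in\Theta.$$
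These dynamics are common to all models. Let $\widehat f(x_w)\in\{0,1\}^\Theta$ be the decoded value, defined arbitrarily on inputs that cannot occur.

Put $\Delta=4\varepsilon\le1/4$. In model $\theta$, the only nonzero rewards are
$$R_u=\Delta(1-\xi_\theta),\qquad R_w=\tfrac12-\Delta+\Delta\,\widehat f(x_w)_\theta .$$
Part (i) of Lemma 11 holds for every realization, so it also holds when actions are chosen adaptively. Under any policy, therefore,
$$R_u+R_w=\tfrac12+\Delta\,\mathbf 1\{a=\theta,\ \xi_\theta=0\}.\tag{4}$$
The nodes $u$ and $w$ lie in the same segment. Its checkpoint reports a Bernoulli variable with mean (4), and all other checkpoints report $0$. Let $\Pi$ be the class of constant action profiles.

If $F=\emptyset$, give one node $C$ actions, let it draw $\xi$, and assign it the reward (4). All messages are constant, so $C_{\rm cov}=C$, and the rest of the argument is unchanged.

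**Proof of (a).** Under every policy, $\xi_\theta=0$ with probability $1/2$. By (4), the constant profile $\theta$ is optimal among all policies, with value $\frac12+\frac\Delta2$.

Take a constant profile $a$ and condition on $\xi$, so that $z$ is fixed. By Lemma 11(ii), the input law of each $v\in Q$ does not depend on $a$. These nodes contribute exactly $C$ in Definition 1.

The vector $f(z)$ is uniform over the binary vectors whose coordinate $a$ equals $1$. Each value thus has probability at most $2\cdot2^{-K}$. By Lemma 11(iii), there is a kernel $\nu$, not depending on $a$, with
$$\mathbb P^a(x_w=x)\le2\cdot2^{-K}\sum_{o\in\mathrm{range}(f)}\nu(x\mid o).$$
The right side sums to at most $2$ over $x$, so $w$ contributes at most $2\le C$. All other nodes contribute $1$.

**Proof of (b).** By (4), an $\varepsilon$-optimal policy in model $\theta$ plays $\theta$ with probability at least $1/4$. Let $\mathcal E_\theta$ be the event that the returned policy does so. At most four of these events occur at once.

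Let $\mathbb P_\theta$ be the law of the interaction in model $\theta$. Let $\mathbb P_0$ be its law under the same dynamics when the mean (4) is replaced by $1/2$. Let $N_\theta$ count the episodes with $a=\theta$. The two environments differ only in the feedback on those episodes, so the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)\le-\tfrac12\log(1-4\Delta^2)\,\mathbb E_0N_\theta\le4\Delta^2\,\mathbb E_0N_\theta.$$
By Pinsker's inequality, Jensen's inequality and $\sum_\theta N_\theta=N$,
$$\frac34\le\frac1K\sum_\theta\mathbb P_\theta(\mathcal E_\theta)\le\frac4K+\sqrt{\frac{2\Delta^2N}{K}} .$$
Since $K\ge16$, we obtain $N\ge K/(8\Delta^2)=C^\kappa/(128\varepsilon^2)$. ∎

### D.2 Proof of Theorem 5

**Construction.** Let $\Theta=\{0,1\}^H$, let $p>H$ be prime, and let $\Gamma=\mathbb F_p^\Theta$. The state is $(y_h,y'_h,\zeta_h)$, with $y_1=y_1'=0\in\Gamma$.

The factor $\zeta_h=(\omega_h,\xi_h)\in\Gamma^2$ is drawn afresh at each step, and its two parts are independent. The vector $\omega_h$ is uniform. The coordinates of $\xi_h$ are independent, each being $0$ with probability $1/2$ and otherwise uniform on $\mathbb F_p\setminus\{0\}$.

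For $h\le H$, let $b_h(a)\in\Gamma$ have coordinates $\mathbf 1\{a\ne\theta_h\}$, and set
$$y_{h+1}=y_h+\omega_h+b_h(a_h),\qquad y'_{h+1}=y'_h+\omega_h .$$
The last two actions have no effect. Write $\xi=\xi_{H+1}$, let $\odot$ be the coordinatewise product, and set
$$y_{H+2}=\xi\odot y_{H+1}+\omega_{H+1},\qquad y'_{H+2}=\xi\odot y'_{H+1}+\omega_{H+1}.$$
In model $\theta$, the reward is $\frac12\mathbf 1\{\xi_\theta\ne0\}$ at step $H+1$ and $\frac12\mathbf 1\{y_{H+2,\theta}=y'_{H+2,\theta}\}$ at step $H+2$. All other rewards are zero, and there is no reward noise.

Let $a=(a_1,\dots,a_H)$. Coordinate $\theta$ of $y_{H+1}-y'_{H+1}$ is the Hamming distance from $a$ to $\theta$. It vanishes in $\mathbb F_p$ exactly when $a=\theta$. The outcome is therefore $\frac12+\frac12\mathbf 1\{a=\theta,\xi_\theta\neq0\}$, and $J_\theta(\pi)=\frac12+\frac14\mathbb P^\pi(a=\theta)$.

**Coverability.** There are two actions. It suffices to show that the law of each scope is at most twice a fixed distribution, under every history-dependent policy.

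At steps $h\le H+1$, every scope is contained in $(y_h,\zeta_h)$ or $(y'_h,\zeta_h)$. The factor $\zeta_h$ is independent of $(y_h,y'_h)$. The laws of $y_1$ and $y'_h$ do not depend on the policy. For $2\le h\le H+1$, given $y_{h-1}$, the event $y_h=y$ forces $\omega_{h-1}$ to take one of two values. Hence $\mathbb P^\pi(y_h=y)\le2/|\Gamma|$.

At step $H+2$, the scope is $(y_{H+2},y'_{H+2})$. Condition on the history through $a_H$. Then $y'_{H+2}$ is uniform and independent of
$$y_{H+2}-y'_{H+2}=\xi\odot(y_{H+1}-y'_{H+1}).$$
Multiplying a coordinate of $\xi$ by a nonzero scalar preserves its law. So this difference is distributed as $\xi$ conditioned on $\xi_a=0$, and that law is at most twice the law of $\xi$.

**Proof of (a).** The reward at step $H+1$ reveals $\mathbf 1\{\xi_\theta\ne0\}$, and $\xi$ is observed. Each wrong index is consistent with an episode with probability $1/2$, independently across episodes. After $N$ episodes, some wrong index survives with probability at most $2^{H-N}$.

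**Proof of (b).** Draw $\theta$ uniformly, and run the algorithm with every outcome replaced by $1/2$. This run is independent of $\theta$. It can be coupled to agree with the real run unless one of its $N$ action strings equals $\theta$.

A $1/8$-optimal policy must play $\theta$ with probability at least $1/2$, and the returned policy does this for at most two strings. The success probability is therefore at most $(N+2)/2^H$, which gives $N\ge\frac342^H-2$. ∎
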